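# Sharp smoothing counts and a degree-independent multigrid cycle for the $p$-version of the Virtual Element Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-multigrid solvers for the Virtual Element discretization of the two-dimensional Poisson problem, with the standard stabilization based on Gauss–Lobatto values and orthonormal moments. Antonietti, Mascotto and Verani proved that, on a fixed mesh, their W-cycle converges if the number $m$ of Richardson steps is large; their estimates guarantee this for $m\gtrsim p^{90}$. We show that, on a fixed mesh of convex polygons without hanging nodes, the same algorithm reduces the residual by a $p$-independent factor once $m\gtrsim p^4$, and that the exponent $4$ cannot be lowered. For star-shaped polygons, $m\gtrsim p^6$ suffices. We then eliminate the internal unknowns and consider a V-cycle with Galerkin coarse matrices, degree halving and an exact lowest-order solve. On shape-regular meshes of convex polygons with angles bounded away from $\pi$, it converges with one Richardson step per level, at a rate independent of $p$, of the mesh size and of the number of levels.

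## Introduction

The Virtual Element Method (VEM) [3] extends conforming finite elements to polygonal meshes. Its $p$- and $hp$-versions were analyzed in [4, 5]. The discrete bilinear form contains a stabilization, and for the standard choice the known equivalence constants with the exact energy depend on the degree $p$; see the survey [16]. This dependence passes into the analysis of iterative solvers.

Antonietti, Mascotto and Verani [1] introduced a $p$-multigrid W-cycle for the VEM, with $m$ Richardson post-smoothing steps. Their main theorem states that, on a fixed mesh, the cycle is a contraction in the energy norm if
$$\sqrt{1+m}\ \gtrsim\ \Big(\frac{\alpha^*\beta^*}{\alpha_*\beta_*}\Big)^{5/2}.$$
Here $\alpha^*/\alpha_*\lesssim p^{10}$ and $\beta^*/\beta_*\lesssim p^8$ are ratios of norm equivalence constants (we quote the arXiv version). The condition is thus guaranteed for $m\gtrsim p^{90}$.

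We know of no later improvement of this result. The agglomeration multigrid of [2] concerns the lowest order. The BDDC and FETI-DP bounds of [7] are polylogarithmic in $p$, with a constant that depends on the stability constants. The recent Schwarz bounds of [8] are proved for finite elements and tested numerically for the VEM. For finite elements, $p$-independent bounds are known for methods with vertex patch solves [19, 20]. Static condensation has been combined with $p$-multigrid for other discretizations in [9, 14].

The present paper determines how much smoothing the algorithm of [1] needs on convex elements, and shows how to remove the dependence on $p$. The discretization is never changed.

1. On a fixed mesh of convex polygons without hanging nodes, the W-cycle of [1] reduces the residual by a factor $O(p^4/m)$ when $m\gtrsim p^4$. With pre-smoothing, the same factor holds in the energy norm. Without pre-smoothing, $m\gtrsim p^5\log p$ gives an energy contraction. For star-shaped polygons the corresponding counts are $p^6$ and $p^6\log p$ (Theorem 3.6).
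2. On such convex meshes, with at least one interior edge, no $p$-independent contraction factor is possible if $m=o(p^4)$ (Theorem 3.7).
3. After static condensation, a Galerkin V-cycle with degree halving and one Richardson step converges uniformly in $p$, the mesh size and the number of levels (Theorem 3.8). The elements must be shape regular and convex, with angles bounded away from $\pi$. The domain need not be convex and the mesh need not be quasi-uniform.

The proofs do not use an equivalence between the discrete and exact energies on the whole space. We show that the two are uniformly equivalent after elimination of the internal unknowns. We then compare each level with one continuous problem whose load lies on the mesh skeleton. Both steps use the Chebyshev weight on the edges. For nonconvex elements and hanging nodes, the optimal exponent and $p$-independent convergence remain open.

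Section 1 presents the method and its stability bounds, Section 2 the algorithms, and Section 3 their analysis. We report no numerical experiments.

We use standard Sobolev notation. The symbols $|\cdot|$ and $\|\cdot\|$ without subscripts denote the Euclidean and spectral norms, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v\cdot\mathbf M\mathbf v$. Constants hidden in $\lesssim$ and $\approx$ depend only on the angles of the domain and on the parameter $\varrho$ below. Those in $\lesssim_{\mathcal T}$, and constants $C_{\mathcal T}$, may also depend on the mesh. No constant depends on the degrees, the number of levels or $m$.

## 1. The model problem and its Virtual Element discretization

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $f\in L^2(\Omega)$ and $a(u,v)=(\nabla u,\nabla v)_{0,\Omega}$. We seek $u\in H^1_0(\Omega)$ with $a(u,v)=(f,v)_{0,\Omega}$ for all $v\in H_0^1(\Omega)$.

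### 1.1 The $p$-version of the method

Let $\mathcal T$ be an edge-to-edge decomposition of $\Omega$ into polygons $E$ of diameter $h_E$. A hanging node counts as a vertex with angle $\pi$. Let $\Gamma$ be the union of the edges and $a^E$ the contribution of $E$ to $a$. For a degree $\ell\ge1$, with $\mathbb P_{-1}=\{0\}$, set
$$V_\ell(E)=\{v\in H^1(E):\ \Delta v\in\mathbb P_{\ell-2}(E),\ v|_{\partial E}\in C^0(\partial E),\ v|_e\in\mathbb P_\ell(e)\text{ on each edge }e\}.$$
Let $V_\ell\subset H^1_0(\Omega)$ be the corresponding global space and $B_\ell$ the space of its traces on $\Gamma$. Both increase with $\ell$. The elementwise harmonic extension $\mathcal H$ maps $B_\ell$ into $V_\ell$.

The degrees of freedom are the values at the $\ell+1$ Gauss–Lobatto nodes of each edge, and the moments $\tau_E^{1/2}\int_Ev\,m_\alpha$ against an $L^2(E)$-orthonormal basis of $\mathbb P_{\ell-2}(E)$. The weight $\tau_E>0$ does not depend on $\ell$. We write $\mathbf v$ for the vector of degrees of freedom of $v$, and $|v|^2_{\ell,X}$ for the sum of the squared values of $v$ at the nodes in $X$.

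Let $\Pi^0_{\ell-2}$ be the elementwise $L^2$ projector onto $\mathbb P_{\ell-2}$. Let $\Pi^\nabla_\ell:H^1(E)\to\mathbb P_\ell(E)$ be the $a^E$-orthogonal projector that preserves the mean on $E$ (on $\partial E$ if $\ell=1$). The discrete form is $a_\ell=\sum_Ea_\ell^E$, where
$$a_\ell^E(v,v)=|\Pi_\ell^\nabla v|_{1,E}^2+S_\ell^E(v-\Pi_\ell^\nabla v),\qquad S^E_\ell(u)=|u|_{\ell,\partial E}^2+\tau_E\|\Pi^0_{\ell-2}u\|_{0,E}^2 .$$
Its matrix is $\mathbf A_\ell$, and the system to be solved is $\mathbf A_p\mathbf u_p=\mathbf f_p$. The approximation of the load plays no role below.

We use two mesh assumptions, with a parameter $\varrho>0$.

* **(M1)** Each $E$ is star-shaped with respect to a disc of radius $\varrho h_E$, its edges have length at least $\varrho h_E$, and $\varrho\le\tau_Eh_E^2\le\varrho^{-1}$.
* **(M2)** Each interior angle of each $E$ is at most $\pi-\varrho$.

**Assumption (M1) holds throughout; (M2) is assumed only where stated.** The method of [1] has $\tau_E=|E|^{-2}$, which is admissible on a fixed mesh. For families of meshes one takes the usual scaling $\tau_E=|E|^{-1}$. We put
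$$\gamma_\ell=1\ \text{ if (M2) holds},\qquad \gamma_\ell=\ell\ \text{ otherwise}.$$

By (M1), the elements are uniformly Lipschitz after scaling and have boundedly many edges. Boundedly many elements meet at a vertex, and they have comparable diameters. We use the standard approximation bounds [4]
$$\inf_{q\in\mathbb P_{\ell-1}}\|v-q\|_{0,E}\lesssim \frac{h_E}{\ell}|v|_{1,E},\qquad \inf_{q\in\mathbb P_\ell}|v-q|_{1,E}\lesssim\frac{h_E}{\ell}|v|_{2,E},\tag{1}$$
and, for $h_E=1$, the inverse inequality [5]
$$\|q\|_{0,E}\lesssim\ell^2\sup_{0\neq b\in H_0^1(E)}\frac{(q,b)_{0,E}}{|b|_{1,E}}\qquad\forall q\in\mathbb P_\ell(E).\tag{2}$$

### 1.2 Stability bounds

On an edge let $w=(d_1d_2)^{-1/2}$, where $d_1,d_2$ are the distances to the endpoints. Set $(g,g')_{w,X}=\int_Xgg'w\,ds$. This product is scale invariant. If $e$ is mapped affinely to $[-1,1]$, then $\|g\|_{w,e}^2=\int_0^\pi g(\cos\vartheta)^2\,d\vartheta$.

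**Theorem 1.1.** *For $v\in V_\ell(E)$,*
$$S_\ell^E(v-\Pi^\nabla_\ell v)\lesssim\gamma_\ell\,|v-\Pi_\ell^\nabla v|_{1,E}^2,\qquad |\mathcal Hv|_{1,E}^2\lesssim a_\ell^E(v,v)\lesssim\gamma_\ell\,|v|_{1,E}^2 .$$

*Proof.* We use Lemmas 1.2–1.5 below. Let $q=\Pi_\ell^\nabla v$ and $u=v-q$. Lemma 1.2 and the Poincaré inequality give $S_\ell^E(u)\lesssim\ell\|u\|_{w,\partial E}^2+|u|_{1,E}^2$. The two upper bounds follow from Lemma 1.4, or from Lemma 1.5 under (M2). The function $q+\mathcal Hu$ has the same trace as $v$, so $|\mathcal Hv|_{1,E}\le|q|_{1,E}+|\mathcal Hu|_{1,E}$. Lemma 1.3 gives the lower bound. ∎

The first lemma is an inequality of Marcinkiewicz–Zygmund type. We recall some facts on the Gauss–Lobatto nodes $\xi_0,\dots,\xi_\ell$ and weights $\rho_j$ on $[-1,1]$; see [6, 22]. The rule is exact on $\mathbb P_{2\ell-1}$, and $\int g^2\le\sum_j\rho_jg(\xi_j)^2$ on $\mathbb P_\ell$. The end weights equal $2/(\ell(\ell+1))$, and the others satisfy $\rho_j\lesssim\ell^{-1}(1-\xi_j^2)^{1/2}$. The interior nodes interlace the zeros of the Legendre polynomial $L_\ell$, whose arccosines are $\gtrsim\ell^{-1}$ apart.

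**Lemma 1.2.** *For $g\in\mathbb P_\ell(e)$, $\ |g|_{\ell,e}^2\approx\ell\|g\|_{w,e}^2$.*

*Proof.* Let $e=[-1,1]$ and $\tilde g(\vartheta)=g(\cos\vartheta)$. Divide $[0,\pi]$ into $\ell$ equal intervals $I$. Each contains boundedly many points $\arccos\xi_j$, and $\max_I\tilde g^2\lesssim\int_I(\ell\tilde g^2+\ell^{-1}|\tilde g'|^2)$. Bernstein's inequality $\|\tilde g'\|_0\le\ell\|\tilde g\|_0$ gives $|g|_{\ell,e}^2\lesssim\ell\|g\|_{w,e}^2$.

For the converse, suppose first that $g(\pm1)=0$. Then
$$\int_{-1}^1\frac{g^2}{(1-x^2)^{t}}\,dx\le\sum_{j=1}^{\ell-1}\frac{\rho_j\,g(\xi_j)^2}{(1-\xi_j^2)^{t}}$$
holds for $t=0$. It also holds for $t=1$, because $g^2/(1-x^2)$ lies in $\mathbb P_{2\ell-2}$ and vanishes at $\pm1$. Apply interpolation with change of measure [21] to the map from interior nodal values to $g$. This gives the inequality for $t=1/2$, so $\ell\|g\|_{w,e}^2\lesssim|g|_{\ell,e}^2$.

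It remains to treat the Lagrange polynomial $l$ of an endpoint. We have $\|l\|_0^2\le2\ell^{-2}$, hence $\|l\|_\infty\lesssim\ell\|l\|_0\lesssim1$. Splitting the integral at $1-x^2=\ell^{-2}$ gives $\|l\|_{w,e}^2\lesssim\ell^{-1}$. ∎

Bounds like the next one underlie Melenk's estimates for condensed Gauss–Lobatto finite element matrices [18].

**Lemma 1.3.** *If $g$ is the trace of a function in $V_\ell(E)$, then $|\mathcal Hg|_{1,E}\lesssim|g|_{\ell,\partial E}$.*

*Proof.* Let $h_E=1$. Let $x(s)$ parametrize $\partial E$ by arclength, and let $x_E$ be the centre of the disc in (M1). The map $(s,t)\mapsto x_E+(1-t)(x(s)-x_E)$ is uniformly bi-Lipschitz for $0\le t\le1/2$. Let $d(s)$ be the distance along $\partial E$ to the nearest vertex, so that $w\approx d^{-1/2}$. Set $\delta=(4\ell)^{-1}(d+\ell^{-2})^{1/2}$. Then $\delta<1/2$ and $|\delta'|\le1$.

The extension $g(s)\max\{0,1-t/\delta(s)\}$ gives
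$$|\mathcal Hg|_{1,E}^2\lesssim\int_{\partial E}(\delta^{-1}g^2+\delta|g'|^2)\lesssim\ell\int_{\partial E} wg^2+\frac1\ell\int_{\partial E}\frac{|g'|^2}{w}+\frac1{\ell^2}\int_{\partial E}|g'|^2 .$$
The Bernstein and weighted Markov inequalities [11] state that $\int w^{-1}|g'|^2\lesssim\ell^2\|g\|_w^2$ and $\int w|g'|^2\lesssim\ell^4\|g\|_w^2$. By Cauchy–Schwarz, $\int|g'|^2\lesssim\ell^3\|g\|_w^2$. Lemma 1.2 concludes the proof. ∎

In the next two proofs $h_E=1$, $r_z$ is the distance to the vertex $z$ of $E$, and $r=\min_zr_z$. We fix $R\approx1$ such that $E\cap B(z,2R)$ is a circular sector for each vertex $z$. We also fix a smooth cutoff $\chi(r_z)$, equal to $1$ for $r_z\le R$ and to $0$ for $r_z\geq 3R/2$.

**Lemma 1.4.** *If $h_E=1$ and $u\in H^1(E)$, then*
$$\|u\|_{w,\partial E}^2\lesssim\|r^{-1/2}u\|_{0,E}\|u\|_{1,E}\lesssim\|u\|_{1,E}^2 .$$

*Proof.* By density we may take $u$ smooth. Let $Y=\|r^{-1/2}u\|_{0,E}\|u\|_{1,E}$. Apply the identity $\int_0^{2R}t^{-1/2}U\,dt=-2\int_0^{2R}t^{1/2}U'\,dt$ to $U=\chi u^2$ on each ray from $z$. This yields
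$$\int_Er_z^{-3/2}u^2\lesssim\int_Er_z^{-1/2}(|u||\nabla u|+u^2)\lesssim Y .$$
Hence $\|r_z^{-1/2}u^2\|_{W^{1,1}(E)}\lesssim Y$. Since $w\lesssim\sum_zr_z^{-1/2}$, the trace inequality in $W^{1,1}$ proves the first bound. The second follows from $\|r^{-1/2}u\|_{0,E}^2\le\sum_z\int_Er_z^{-3/2}u^2\lesssim Y$. ∎

Convexity enters through the next lemma. Duality arguments were used for stabilizations with unweighted $L^2$ products in [5, 17]. Here the singular weight is compensated by the finer resolution of polynomials near a convex corner. The sector problems are treated by Kondrat'ev's method [15].

**Lemma 1.5.** *Assume (M2). If $v\in H^1(E)$ and $u=v-\Pi_\ell^\nabla v$, then $\ell\|u\|_{w,\partial E}^2\lesssim|u|_{1,E}^2$.*

*Proof.* By Lemma 1.4 and the Poincaré inequality, we may assume $\ell\ge4$, and it suffices to prove
$$\|r^{-1/2}u\|_{0,E}\lesssim\ell^{-1}|u|_{1,E}.\tag{3}$$
Since $E$ is convex and $u$ has zero mean, the homogeneous Neumann problem $-\Delta\zeta=u$ has a solution with $|\zeta|_{2,E}\le\|u\|_{0,E}$ [12]. For every $q\in\mathbb P_\ell$ we have $\|u\|_{0,E}^2=a^E(\zeta-q,u)$. Thus (1) gives
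$$\|u\|_{0,E}\lesssim\ell^{-1}|u|_{1,E}.\tag{4}$$
It remains to prove (3) on $E\cap B(z,R)$ for a vertex $z$.

*Step 1: a dual function.* Let $\Sigma\supset E$ be the infinite sector at $z$, of opening $\omega<\pi$. Let $F\in L^2$ be supported in $E\cap B(z,R)$. Use polar coordinates $(r_z,\theta)$ with $r_z=e^t$, and write $\Phi=e^{t/2}\Psi$. The homogeneous Neumann problem $-\Delta\Phi=F$ in $\Sigma$ becomes
$$-\big((\partial_t+\tfrac12)^2+\partial_\theta^2\big)\Psi=e^{3t/2}F\quad\text{in }\mathbb R\times(0,\omega).$$
The $L^2$ norm of the right-hand side is $N:=\|r_z^{1/2}F\|_{0,E}$.

Take the Fourier transform in $t$ and a cosine series in $\theta$. The symbol is $\kappa^2-(\frac12+i\xi)^2$, with $\kappa\in\frac\pi\omega\mathbb N_0\subset\{0\}\cup[1,\infty)$. Its modulus is at least $(\kappa-\frac12)^2+\xi^2\gtrsim1+\kappa^2+\xi^2$. Hence there is a solution with $\|\Psi\|_{H^2}\lesssim N$, and so
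$$\sum_{i=0}^2\|r_z^{\,i-3/2}D^i\Phi\|_{0,\Sigma}\lesssim N .$$

The function $\zeta=\chi\Phi\in H^1(\Sigma)$ has zero normal derivative on $\partial E$. It satisfies $-\Delta\zeta=F+F'$, with $\|F'\|_{0,E}+\|r_z^{1/2}D^2\zeta\|_{0,\Sigma}\lesssim N$. Smooth functions vanishing near $z$ are dense in $H^1(E)$, so Green's formula gives
$$(F,u)_{0,E}=a^E(\zeta-q,u)-(F',u)_{0,E}\qquad\forall q\in\mathbb P_\ell.\tag{5}$$

*Step 2: a univariate operator.* Let $\pi_k$ be the $L^2(-1,1)$ projector onto $\mathbb P_k$. The Legendre differential equation gives
$$\|g-\pi_kg\|_0\le(k+1)^{-1}\|(1-x^2)^{1/2}g'\|_0 .$$
Put $n=\lfloor\ell/4\rfloor$ and consider the de la Vallée Poussin mean $T=\frac1n\sum_{k=n}^{2n-1}\pi_k$. It is a contraction in $L^2$.

If $g'=\sum_jb_jL_j$, the identity $(2j+1)L_j=L_{j+1}'-L_{j-1}'$ yields
$$(\pi_kg)'=\pi_{k-1}g'-\frac{b_k}{2k+1}L_{k-1}'-\frac{b_{k+1}}{2k+3}L_k' .$$
Recall that $\|L_k'\|_0^2=k(k+1)$ and $\|L_k\|_0^2=2/(2k+1)$. Averaging over $k$ and using Cauchy–Schwarz,
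$$\|(g-Tg)'\|_0\le\|g'-\pi_{n-1}g'\|_0+\frac2n\sum_{k=n}^{2n}|b_k|\lesssim\|g'-\pi_{n-1}g'\|_0 .$$
Therefore
$$\|(g-Tg)^{(i)}\|_0\lesssim\ell^{-1}\|(1-x^2)^{1/2}g^{(i+1)}\|_0,\qquad i=0,1.\tag{6}$$

*Step 3: approximation of $\zeta$.* Choose a parallelogram $Q$ with $E\subset Q\subset\Sigma$ and with two sides on $\partial\Sigma$. By (M1) and (M2), it can be chosen so that a uniformly bi-Lipschitz affine map sends $Q$ to $(-1,1)^2$ and $z$ to $(-1,-1)$. In the new coordinates, $1-x^2\lesssim r_z$ and $1-y^2\lesssim r_z$.

The polynomial $q=T_xT_y\zeta$ has total degree at most $\ell$, and
$$\partial_x(\zeta-q)=(\mathrm{Id}-T_y)\partial_x\zeta+T_y\,\partial_x(\mathrm{Id}-T_x)\zeta .$$
The same identity holds with $x$ and $y$ exchanged. By (6),
$$|\zeta-q|_{1,Q}\lesssim\ell^{-1}\|r_z^{1/2}D^2\zeta\|_{0,Q}\lesssim\ell^{-1}N.$$
Now (4) and (5) give $|(F,u)_{0,E}|\lesssim\ell^{-1}N|u|_{1,E}$. Taking the supremum over $F$ proves (3). ∎

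### 1.3 The spectrum of the stiffness matrix

**Theorem 1.6.** *We have $\lambda_{\min}(\mathbf A_\ell)\gtrsim_{\mathcal T}\ell^{-1}$ and $\lambda_{\max}(\mathbf A_\ell)\lesssim\gamma_\ell\ell^4$. Under (M2), $\lambda_{\max}(\mathbf A_\ell)\approx\ell^4$ for $\ell\ge2$.*

*Proof.* In local estimates we take $h_E=1$. For $v\in V_\ell$, Lemma 1.4, the Friedrichs inequality and Theorem 1.1 give
$$\|v\|_{w,\Gamma}^2\lesssim_{\mathcal T}|\mathcal Hv|_{1,\Omega}^2\lesssim a_\ell(v,v).\tag{7}$$
With $q=\Pi_\ell^\nabla v$, we have $\|\Pi^0_{\ell-2}v\|_{0,E}\le\|\Pi^0_{\ell-2}(v-q)\|_{0,E}+\|q\|_{0,E}$ and
$$\|q\|_{0,E}\lesssim|q|_{1,E}+\|v-q\|_{w,\partial E}+\|v\|_{w,\partial E}.$$
Lemma 1.2 and (7) now give $|\mathbf v|^2\lesssim_{\mathcal T}\ell\,a_\ell(v,v)$.

For the upper bound let $b=v-\mathcal Hv\in H_0^1(E)$. By (2), $\|\Delta b\|_{0,E}\lesssim\ell^2|b|_{1,E}$. Hence
$$|b|_{1,E}^2=-(\Delta b,\Pi^0_{\ell-2}v-\mathcal Hv)_{0,E}\lesssim\ell^2|b|_{1,E}\big(\|\Pi^0_{\ell-2}v\|_{0,E}+\|\mathcal Hv\|_{0,E}\big).$$
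Lemmas 1.2 and 1.3 give $\|\mathcal Hv\|_{1,E}\lesssim|v|_{\ell,\partial E}$. Thus $|v|_{1,\Omega}\lesssim\ell^2|\mathbf v|$, and Theorem 1.1 applies.

Finally assume (M2) and $\ell\ge2$. Let $x$ be an affine function with range $[-1,1]$ on $\overline E$ that equals $1$ on an edge. For $q=L_\ell(x)$ we have $|q|_{1,E}^2\lesssim\ell^2$. Also $\|L_\ell''\|_\infty=L_\ell''(1)\approx\ell^4$, so Markov's inequality gives $L_\ell''(x)\gtrsim\ell^4$ where $1-x\le1/(2\ell^2)$. This part of $E$ has area $\gtrsim\ell^{-2}$, so $\|\Delta q\|_{0,E}^2\gtrsim\ell^6$.

Let $v\in V_\ell$ vanish outside $E$, with $\Pi^0_{\ell-2}v=-\Delta q$ on $E$. Then $a^E(\Pi^\nabla_\ell v,q)=\|\Delta q\|_{0,E}^2\approx|\mathbf v|^2$. Hence $a_\ell(v,v)\ge\|\Delta q\|_{0,E}^4/|q|_{1,E}^2\gtrsim\ell^4|\mathbf v|^2$. ∎

## 2. Multigrid algorithms with non-inherited and inherited sublevel solvers

Fix degrees $1\le\ell_0<\dots<\ell_J=p$ with $J\ge1$ and $\ell_j\le2\ell_{j-1}$. The choice in [1] is $\ell_j=j+1$.

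Both algorithms use symmetric positive definite matrices $\mathbf M_j$, prolongations $\mathbf I_j$ from level $j-1$ to level $j$, and a cycle index $\nu$. The Richardson parameters satisfy $\lambda_{\max}(\mathbf M_j)\le\Lambda_j\le2\lambda_{\max}(\mathbf M_j)$.

> **Algorithm $\mathrm{MG}(j,\mathbf g,\mathbf z)$.** If $j=0$, return $\mathbf M_0^{-1}\mathbf g$. Otherwise:
>
> *Coarse correction.* Set $\mathbf r=\mathbf I_j^T(\mathbf g-\mathbf M_j\mathbf z)$ and $\mathbf e=\mathbf 0$. Repeat $\mathbf e\leftarrow\mathrm{MG}(j-1,\mathbf r,\mathbf e)$ $\nu$ times. Set $\mathbf z\leftarrow\mathbf z+\mathbf I_j\mathbf e$.
>
> *Post-smoothing.* Repeat $\mathbf z\leftarrow\mathbf z+\Lambda_j^{-1}(\mathbf g-\mathbf M_j\mathbf z)$ $m$ times, and return $\mathbf z$.

### 2.1 The W-cycle

Take $\nu=2$ and $\mathbf M_j=\mathbf A_{\ell_j}$. The prolongation keeps the trace on $\Gamma$ and the existing moments, and sets the new moments to zero:
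$$(I_jv)|_\Gamma=v|_\Gamma,\qquad\Pi^0_{\ell_j-2}I_jv=\Pi^0_{\ell_{j-1}-2}v .$$
This is the algorithm of [1], written in terms of degrees of freedom; the auxiliary spaces used there give the same matrices. By Lemma 1.2,
$$|\mathbf I_j\mathbf v|\approx|\mathbf v|.\tag{8}$$

### 2.2 The condensed V-cycle

Eliminating the moments from $\mathbf A_p$, element by element, gives the Schur complement form
$$s(g,g)=\|g\|_s^2=\min\{a_p(v,v):\ v\in V_p,\ v|_\Gamma=g\},\qquad g\in B_p .$$
Take $\nu=1$. Let $\mathbf M_j$ be the matrix of $s$ on $B_{\ell_j}$ in its Gauss–Lobatto nodal basis, and let $\mathbf I_j$ represent the inclusion $B_{\ell_{j-1}}\subset B_{\ell_j}$. Thus $\mathbf M_{j-1}=\mathbf I_j^T\mathbf M_j\mathbf I_j$.

The moments are recovered from a skeleton iterate by local solves. The $a_p$-norm of the full error then equals the $s$-norm of the skeleton error.

### 2.3 Error propagator operator

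Let $\mathbf G_j=\mathrm{Id}-\Lambda_j^{-1}\mathbf M_j$. One cycle multiplies the error by $\mathbb E_j$, where [1, 13]
$$\mathbb E_0=0,\qquad\mathbb E_j=\mathbf G_j^m\big(\mathrm{Id}-\mathbf I_j(\mathrm{Id}-\mathbb E_{j-1}^\nu)\mathbf M_{j-1}^{-1}\mathbf I_j^T\mathbf M_j\big).\tag{9}$$
It multiplies the residual by $\mathbf R_j=\mathbf M_j\mathbb E_j\mathbf M_j^{-1}$.

The *symmetric* cycle also performs $m$ Richardson steps before each coarse correction. This adds a factor $\mathbf G_j^m$ on the right in (9). By induction, $\mathbb E_j$ is then self-adjoint in the $\mathbf M_j$ inner product.

## 3. Convergence analysis

### 3.1 Smoothing property

**Lemma 3.1.** *Omitting the level index, we have $0\le\mathbf G\le\mathrm{Id}$ and, for $m\ge1$,*
$$\|\mathbf M\mathbf G^m\|\le\Lambda\min\{m^{-1},e^{-m\lambda_{\min}(\mathbf M)/\Lambda}\},\qquad \mathrm{Id}-\mathbf G^m\le m\Lambda^{-1}\mathbf M,$$
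$$2m\,|\mathbf M\mathbf G^m\mathbf v|^2\le\Lambda\big(\|\mathbf v\|_{\mathbf M}^2-\|\mathbf G^m\mathbf v\|_{\mathbf M}^2\big).$$

*Proof.* Diagonalize $\mathbf M$. On $[0,1]$, use $1-x\le e^{-x}$ and $nx(1-x)^n\le1-(1-x)^n\le nx$, with $n=m$ or $n=2m$. ∎

### 3.2 An auxiliary problem with a load on the skeleton

Given $\psi$ with $\|\psi\|_{w,\Gamma}<\infty$ and $F\in L^2(\Omega)$, define $\phi\in H_0^1(\Omega)$ by
$$a(\phi,v)=(\psi,v)_{w,\Gamma}+(F,v)_{0,\Omega}\qquad\forall v\in H_0^1(\Omega).\tag{10}$$
This problem is well posed by Lemma 1.4. With $h|_E=h_E$, set
$$\mathcal F_\ell(v)=2(\psi,v)_{w,\Gamma}+2(F,\Pi^0_{\ell-2}v)_{0,\Omega}-a_\ell(v,v),$$
$$\varepsilon_\ell^2=\ell^{-1}\big(\|\psi\|_{w,\Gamma}^2+|\phi|_{1,\Omega}^2\big)+\|hF\|_{0,\Omega}^2 .$$

**Theorem 3.2.** *Assume (M2). Let $1\le k\le\ell$, and let $\ell\ge2$ or $F=0$. Then, with $C\lesssim1$,*
$$|\phi|_{1,\Omega}^2-C\varepsilon_k^2\le\max_{V_k}\mathcal F_\ell\le\max_{V_\ell}\mathcal F_\ell\le|\phi|_{1,\Omega}^2+C\varepsilon_\ell^2 .$$

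The proof needs two lemmas. The first bounds the one-sided fluxes of $\phi$.

**Lemma 3.3.** *There are functions $\psi_E$ on $\partial E$ such that*
$$a^E(\phi,v)=(F,v)_{0,E}+(\psi_E,v)_{w,\partial E}\qquad\forall v\in H^1(E),\tag{11}$$
$$\sum_E\|\psi_E\|_{w,\partial E}^2\lesssim\|\psi\|_{w,\Gamma}^2+\|hF\|_{0,\Omega}^2+|\phi|_{1,\Omega}^2 .$$

*Proof.* By (M1), we can cover $\Gamma$ by discs $B(z,R_z)$, with $z\in\Gamma$ and $R_z$ comparable to the local mesh size, so that the following holds.

* The part $D$ of $B(z,2R_z)$ covered by the elements touching $z$ is a disc or a sector, and it meets $\Gamma$ only in radii.
* Either $z$ is a vertex, or $w\approx R_z^{-1}$ on these radii.
* Each element meets boundedly many sets $D$.

Fix $z$ and rescale so that $R_z=1$. Use polar coordinates $(r,\theta)$ at $z$, with $r=e^t$. Put $\beta=1/4$ if $z$ is a vertex and $\beta=1/2$ otherwise. Then $w\approx r^{2\beta-1}$ on the radii.

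Consider a radius $\theta=\theta_0$ of $\Gamma$ inside $D$. Set $\sigma(t)=rw\psi$ for $r<2$ and $\sigma(t)=0$ otherwise. The norm $\|e^{-\beta t}\sigma\|_{L^2(\mathbb R)}$ is comparable to the $w$-norm of $\psi$ on this radius. We solve
$$-(\partial_t^2+\partial_\theta^2)\Phi=\sigma(t)\,\delta_{\theta_0},$$
with periodic conditions in $\theta$ if $D$ is a disc, and with zero Dirichlet conditions if $D$ is a sector $0<\theta<\omega$.

To this end, define the Fourier transform in $t$ of $e^{-\beta t}\Phi$ as that of $e^{-\beta t}\sigma$ times the Green function $G_\lambda$ of $-\partial_\theta^2-\lambda^2$, where $\lambda=\beta+i\xi$. In the two cases,
$$G_\lambda(\theta)=-\frac{\cos(\lambda(\pi-|\theta-\theta_0|))}{2\lambda\sin(\lambda\pi)},\qquad G_\lambda(\theta)=\frac{\sin(\lambda\min\{\theta,\theta_0\})\,\sin(\lambda(\omega-\max\{\theta,\theta_0\}))}{\lambda\sin(\lambda\omega)} .$$
For real $x,y$, we have $|\sin(x+iy)|\ge|\sin x|\cosh y$, while $|\sin(x+iy)|$ and $|\cos(x+iy)|$ are at most $\cosh y$. The numbers $\beta\pi$ and $\beta\omega$ lie in $(0,\pi/2]$ and are bounded away from $0$. Hence $|\lambda G_\lambda|+|\partial_\theta G_\lambda|\lesssim1$. By Plancherel's theorem,
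$$\sup_\theta\int_0^\infty r^{1-2\beta}\big(|\nabla\Phi|^2+r^{-2}\Phi^2\big)\,dr\lesssim\|\psi\|_{w,\Gamma\cap D}^2 .\tag{12}$$
In particular $\|\Phi\|_{1,D}\lesssim\|\psi\|_{w,\Gamma\cap D}$. By dominated convergence, $\nabla\Phi$ has one-sided limits on every radius in the norm of (12).

Subtract from $\phi$ the functions $\Phi$ of all radii of $\Gamma$ inside $D$. The remainder $\phi_0\in H^1(D)$ satisfies $-\Delta\phi_0=F$ in $D\setminus\{z\}$, and therefore in $D$, since a point has zero capacity. If $D$ is a sector, $\phi_0$ vanishes on its straight sides. Local regularity for the Dirichlet problem in a polygon [12] gives
$$\|\nabla\phi_0\|_{H^{t_0}(D\cap B(z,1))}\lesssim\|F\|_{0,D}+|\phi_0|_{1,D},$$
for some $t_0>1/2$ depending only on the angles of $\Omega$. The $L^2$ traces of $\nabla\phi_0$ on the radii obey the same bound. Together with (12), this yields
$$\int_{\partial E\cap B(z,1)}w^{-1}|\partial_n(\phi|_E)|^2\lesssim\|\psi\|_{w,\Gamma\cap D}^2+\|F\|_{0,D}^2+|\phi|_{1,D}^2$$
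for each element $E$ touching $z$.

Set $\psi_E=w^{-1}\partial_n(\phi|_E)$, undo the scaling and sum over $z$. This proves the estimate. Green's formula gives (11) for smooth $v$ vanishing near the centres $z$. These functions are dense in $H^1(E)$, and both sides of (11) are continuous by Lemma 1.4. ∎

The second lemma uses the familiar device of nodal averaging.

**Lemma 3.4.** *Assume (M2). For every $\phi\in H_0^1(\Omega)$ and $k\ge1$ there is $v\in V_k$ with*
$$|\phi-v|_{1,\Omega}^2+k\|\phi-v\|_{w,\Gamma}^2\lesssim\sum_E|\phi-\Pi_k^\nabla\phi|_{1,E}^2 .$$

*Proof.* Let $q_E=\Pi_k^\nabla(\phi|_E)$. Define $g\in B_k$ by averaging the values of the $q_E$ at each node not on $\partial\Omega$. At a node of $\partial E$, $|g-q_E|$ is bounded by the sum of the moduli of the jumps $[q]$ across the edges containing that node. On a boundary edge, the jump means the trace. Since $[q]=[q-\phi]$, Lemmas 1.2 and 1.5 give
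$$\sum_E|g-q_E|_{k,\partial E}^2\lesssim k\sum_e\|[q]\|_{w,e}^2\lesssim k\sum_E\|\phi-q_E\|_{w,\partial E}^2\lesssim\sum_E|\phi-q_E|_{1,E}^2 .$$
Set $v|_E=q_E+\mathcal H(g-q_E)$. Then $v\in V_k$, and the claim follows from Lemmas 1.2 and 1.3. ∎

*Proof of Theorem 3.2.* Let $v\in V_\ell$, let $q=\Pi_\ell^\nabla v$ elementwise, and write $\Pi^0=\Pi^0_{\ell-2}$. Put
$$X^2=\sum_E\big(|\phi-q|_{1,E}^2+S_\ell^E(v-q)\big).$$
Use (10) with the test function $v$ and (11) with $v-q$. This gives
$$(\psi,v)_{w,\Gamma}+(F,\Pi^0v)_{0,\Omega}=\sum_Ea^E(\phi,q)+Z,$$
where
$$Z=\sum_E\big((F,\Pi^0(v-q))_{0,E}-(F,q-\Pi^0q)_{0,E}+(\psi_E,v-q)_{w,\partial E}\big).$$
Consequently
$$\mathcal F_\ell(v)=|\phi|_{1,\Omega}^2-X^2+2Z.\tag{13}$$

For $\ell\ge2$, (1) gives $\|q-\Pi^0q\|_{0,E}\lesssim h_E\ell^{-1}(|\phi-q|_{1,E}+|\phi|_{1,E})$. Lemma 1.2 gives $\|v-q\|_{w,\partial E}^2\lesssim\ell^{-1}S_\ell^E(v-q)$. With Lemma 3.3 we obtain
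$$|Z|\lesssim\varepsilon_\ell X+\varepsilon_\ell^2 .\tag{14}$$
The upper bound follows from (13), (14) and Young's inequality.

For the lower bound, test (11) with $\phi-\Pi_k^\nabla\phi$. The Poincaré inequality and Lemma 1.5 give
$$|\phi-\Pi_k^\nabla\phi|_{1,E}\lesssim h_E\|F\|_{0,E}+k^{-1/2}\|\psi_E\|_{w,\partial E}.$$
By Lemma 3.3, $\sum_E|\phi-\Pi_k^\nabla\phi|_{1,E}^2\lesssim\varepsilon_k^2$. Take $v\in V_k\subset V_\ell$ from Lemma 3.4. Since $|v-\Pi_\ell^\nabla v|_{1,E}\le|v-\Pi_k^\nabla\phi|_{1,E}$, Theorem 1.1 shows that $X\lesssim\varepsilon_k$. As $\varepsilon_\ell\le\varepsilon_k$, (13) and (14) conclude the proof. ∎

### 3.3 Error correction step

In Sections 3.3–3.5 we consider the W-cycle and set $\mathbf D_j=\mathbf M_j^{-1}-\mathbf I_j\mathbf M_{j-1}^{-1}\mathbf I_j^T$.

**Theorem 3.5.** *We have $\|\mathbf D_j\|\lesssim_{\mathcal T}\gamma_{\ell_j}$.*

*Proof.* Write $\ell=\ell_j$ and $k=\ell_{j-1}$. Theorem 1.6 and (8) give $\|\mathbf D_j\|\lesssim_{\mathcal T}\ell$. If $k=1$ then $\ell=2$, so it remains to consider (M2) and $k\ge2$.

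Given a vector $\mathbf r$, choose $\psi\in B_\ell$ and a piecewise polynomial $F$ of degree $\ell-2$ such that
$$\mathbf r\cdot\mathbf v=(\psi,v)_{w,\Gamma}+(F,\Pi^0_{\ell-2}v)_{0,\Omega}\qquad\forall v\in V_\ell .$$
By Lemma 1.2, $\ell^{-1}\|\psi\|_{w,\Gamma}^2+\|hF\|_{0,\Omega}^2\lesssim|\mathbf r|^2$. The solution of (10) satisfies $|\phi|_{1,\Omega}\lesssim_{\mathcal T}\|\psi\|_{w,\Gamma}+\|F\|_{0,\Omega}$. Since $\ell\le2k$, we get $\varepsilon_\ell\le\varepsilon_k\lesssim_{\mathcal T}|\mathbf r|$.

For $v\in V_k$, the definition of $I_j$ gives $\mathbf I_j^T\mathbf r\cdot\mathbf v=(\psi,v)_{w,\Gamma}+(F,\Pi^0_{k-2}v)_{0,\Omega}$. Therefore
$$\mathbf r\cdot\mathbf D_j\mathbf r=\max_{V_\ell}\mathcal F_\ell-\max_{V_k}\mathcal F_k .$$
By Theorem 3.2, both maxima are within $C\varepsilon_k^2$ of $|\phi|_{1,\Omega}^2$. Thus $|\mathbf r\cdot\mathbf D_j\mathbf r|\lesssim_{\mathcal T}|\mathbf r|^2$. This suffices because $\mathbf D_j$ is symmetric. ∎

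### 3.4 Convergence of the W-cycle

**Theorem 3.6.** *Let $(\mu,\mu')=(4,5)$ if (M2) holds, and $(\mu,\mu')=(6,6)$ otherwise. There is $C_{\mathcal T}$ such that the following holds for every hierarchy of degrees as in Section 2.*

*(a) If $m\ge C_{\mathcal T}p^\mu$, then*
$$\|\mathbf R_J\|\le\frac{C_{\mathcal T}\,p^\mu}{2m}\le\frac12 .$$

*(b) Under the same condition, the symmetric W-cycle satisfies $\|\mathbb E_J\|_{\mathbf A_p}\le C_{\mathcal T}p^\mu/(2m)$.*

*(c) If $m\ge C_{\mathcal T}p^{\mu'}\log p$, the cycle without pre-smoothing satisfies $\|\mathbb E_J\|_{\mathbf A_p}\le1/2$.*

*Proof.* We follow Hackbusch's perturbation argument [13]. The two-level residual propagator is $\mathbf T_j=\mathbf M_j\mathbf G_j^m\mathbf D_j$. Let $\eta=\max_j\|\mathbf T_j\|$. Lemma 3.1 and Theorems 1.6 and 3.5 give, for some $c_{\mathcal T}>0$,
$$\eta\lesssim_{\mathcal T}p^\mu\min\{m^{-1},\exp(-c_{\mathcal T}m/p^{\mu'})\}.\tag{15}$$

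By (9),
$$\mathbf R_j=\mathbf T_j+\mathbf Z_j\mathbf R_{j-1}^2\mathbf I_j^T,\qquad\mathbf Z_j=\mathbf M_j\mathbf G_j^m\mathbf I_j\mathbf M_{j-1}^{-1}.$$
We have $\mathbf Z_j\mathbf I_j^T=\mathbf G_j^m-\mathbf T_j$. By (8), $\mathbf I_j^T$ and its right inverse $\mathbf I_j(\mathbf I_j^T\mathbf I_j)^{-1}$ are uniformly bounded. Hence $\|\mathbf Z_j\|\lesssim1+\eta$, and
$$\|\mathbf R_j\|\le\eta+C_1(1+\eta)\|\mathbf R_{j-1}\|^2$$
with $1\le C_1\lesssim1$. If $\eta\le1/(8C_1)$, induction from $\mathbf R_0=0$ gives $\|\mathbf R_j\|\le2\eta$ for all $j$. With (15), this proves (a).

For the symmetric cycle, the recursion has an extra factor $\mathbf G_j^m$ on the right, so the bound on $\|\mathbf R_J\|$ is unchanged. The operator $\mathbb E_J$ is now self-adjoint in the energy product and similar to $\mathbf R_J$. Its energy norm equals its spectral radius, which is at most $\|\mathbf R_J\|$. This proves (b).

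Finally, whenever $\eta\le1/(8C_1)$,
$$\|\mathbb E_J\|_{\mathbf A_p}\le\big(\lambda_{\max}(\mathbf A_p)/\lambda_{\min}(\mathbf A_p)\big)^{1/2}\|\mathbf R_J\|\lesssim_{\mathcal T}p^3\eta .$$
Since $p\ge2$, the exponential bound in (15) proves (c). ∎

### 3.5 Optimality of the number of smoothing steps

**Theorem 3.7.** *Assume (M2) and that $\mathcal T$ has an interior edge. Let $\delta=mp^{-4}+p^{-1}$. For every hierarchy and every $m\ge1$, the W-cycle satisfies*
$$\|\mathbf R_J\|\ge1-C\delta,\qquad\|\mathbb E_J\|_{\mathbf A_p}^2\ge1-Cmp^{-4},$$
*with $C\lesssim1$. For the symmetric W-cycle, the spectral radius of $\mathbb E_J$ is at least $1-C_{\mathcal T}\sqrt\delta$. In particular, none of these quantities stays bounded by a number smaller than $1$ if $p\to\infty$ and $m=o(p^4)$.*

*Proof.* Write $\mathbf A=\mathbf A_p$ and $\mathbf G=\mathbf G_J$. The prolongation does not couple nodal values and moments, and $\dim B_p>\dim B_{\ell_{J-1}}$. Hence there is $\mathbf r\ne0$ with zero moment entries and $\mathbf I_J^T\mathbf r=0$. Put $\mathbf e=\mathbf A^{-1}\mathbf r$. By (9), $\mathbf R_J\mathbf r=\mathbf G^m\mathbf r$ and $\mathbb E_J\mathbf e=\mathbf G^m\mathbf e$.

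Let $g\in B_p$ have the nodal values of $\mathbf r$. Let $\mathbf v=\mathbf r+\mathbf b$ be the vector of $\mathcal Hg$, where $\mathbf b$ contains the moments. Theorem 1.1 and Lemma 1.3 give $\|\mathbf v\|_{\mathbf A}\lesssim|\mathbf r|$.

To bound $\mathbf b$, take $h_E=1$ and solve $-\Delta\zeta=\mathcal Hg$ with $\zeta\in H_0^1(E)$. By convexity, $\|\zeta\|_{2,E}\lesssim\|\mathcal Hg\|_{0,E}$ [12]. Thus
$$\|\mathcal Hg\|_{0,E}^2=-\int_{\partial E}g\,\partial_n\zeta\lesssim\|g\|_{w,\partial E}\|\mathcal Hg\|_{0,E},$$
and Lemma 1.2 gives $|\mathbf b|^2\lesssim p^{-1}|\mathbf r|^2$.

By Theorem 1.6, $\Lambda_J\gtrsim p^4$. Lemma 3.1 then yields
$$\mathbf r\cdot(\mathrm{Id}-\mathbf G^m)\mathbf r\le2m\Lambda_J^{-1}\|\mathbf v\|_{\mathbf A}^2+2|\mathbf b|^2\lesssim\delta|\mathbf r|^2 .\tag{16}$$
This proves the first bound. Next, $|\mathbf r|^2=\mathbf r\cdot\mathbf v\le\|\mathbf e\|_{\mathbf A}\|\mathbf v\|_{\mathbf A}$, so $|\mathbf r|\lesssim\|\mathbf e\|_{\mathbf A}$. The second bound follows from $\|\mathbf G^m\mathbf e\|_{\mathbf A}^2\ge\|\mathbf e\|_{\mathbf A}^2-2m\Lambda_J^{-1}|\mathbf r|^2$.

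For the symmetric cycle, $\mathbb E_{J-1}^2\mathbf M_{J-1}^{-1}$ is positive semidefinite. With $\mathbf y=\mathbf G^m\mathbf r$, it follows that
$$\mathbf e\cdot\mathbf A\mathbb E_J\mathbf e\ge\mathbf y\cdot\mathbf D_J\mathbf y\ge\mathbf r\cdot\mathbf D_J\mathbf r-2\|\mathbf D_J\|\,|\mathbf r|\,|\mathbf r-\mathbf y| .$$
Here $\mathbf r\cdot\mathbf D_J\mathbf r=\|\mathbf e\|_{\mathbf A}^2$, and $|\mathbf r-\mathbf y|^2\lesssim\delta|\mathbf r|^2$ by (16). Theorem 3.5 gives the last bound. ∎

Theorem 3.7 concerns $p$-independent rates. It does not exclude slow convergence for smaller $m$, as observed in [1].

### 3.6 Convergence of the condensed V-cycle

The factor $p^4$ comes from the internal moments. It disappears when they are eliminated.

**Theorem 3.8.** *Assume (M2), and consider the V-cycle of Section 2.2 with any $m\ge1$.*

*(a) Let $\ell_0=1$ and $\ell_{j-1}=\lceil\ell_j/2\rceil$. There is $K$, depending only on $\varrho$ and the angles of $\Omega$, such that*
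$$\|\mathbb E_J\|_s^2\le1-\frac1K .$$

*(b) For every hierarchy as in Section 2, including $\ell_j=j+1$,*
$$\|\mathbb E_J\|_s^2\le\frac{C_{\mathcal T}}{C_{\mathcal T}+m}.$$

The proof rests on an approximation property with a defect that is summable over the halving hierarchy. It needs no global elliptic regularity.

**Lemma 3.9.** *Assume (M2). Let $\ell=\ell_j$ and $k=\ell_{j-1}$, and let $P$ be the $s$-orthogonal projector onto $B_k$. Then $\Lambda_j\lesssim1$. For $u\in B_\ell$ with nodal vector $\mathbf u$,*
$$\|u-Pu\|_s^2\lesssim|\mathbf M_j\mathbf u|^2+k^{-1}\|Pu\|_s^2,\qquad\|u-Pu\|_s^2\lesssim_{\mathcal T}|\mathbf M_j\mathbf u|^2 .$$

*Proof.* By Theorem 1.1 and Lemma 1.3, $\|u\|_s^2\le a_p(\mathcal Hu,\mathcal Hu)\lesssim|\mathbf u|^2$. Hence $\Lambda_j\lesssim1$.

Define $\psi\in B_\ell$ by $(\psi,g)_{w,\Gamma}=s(u,g)$ for all $g\in B_\ell$. Taking $g=\psi$ and using Lemma 1.2, we get
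$$\|\psi\|_{w,\Gamma}^2\lesssim k\,|\mathbf M_j\mathbf u|^2 .\tag{17}$$
Let $\phi$ solve (10) with $F=0$. The definition of $s$ gives
$$\|u\|_s^2=2(\psi,u)_{w,\Gamma}-\|u\|_s^2\le\max_{V_p}\mathcal F_p,$$
$$\|Pu\|_s^2=\max_{g\in B_k}\big(2(\psi,g)_{w,\Gamma}-\|g\|_s^2\big)\ge\max_{V_k}\mathcal F_p .$$
Subtracting and applying Theorem 3.2, we find
$$\|u-Pu\|_s^2\lesssim k^{-1}\big(\|\psi\|_{w,\Gamma}^2+|\phi|_{1,\Omega}^2\big).\tag{18}$$
Since $|\phi|_{1,\Omega}\lesssim_{\mathcal T}\|\psi\|_{w,\Gamma}$, (17) proves the second estimate.

For the first estimate, take $v\in V_k$ from Lemma 3.4. Then $\|\phi-v\|_{w,\Gamma}\lesssim k^{-1/2}|\phi|_{1,\Omega}$. Theorem 1.1 gives $\|v|_\Gamma\|_s\lesssim|v|_{1,\Omega}\lesssim|\phi|_{1,\Omega}$. Therefore
$$|\phi|_{1,\Omega}^2=(\psi,\phi-v)_{w,\Gamma}+s(Pu,v|_\Gamma)\lesssim\big(k^{-1/2}\|\psi\|_{w,\Gamma}+\|Pu\|_s\big)|\phi|_{1,\Omega}.$$
Insert this bound and (17) into (18). ∎

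*Proof of Theorem 3.8.* We adapt the induction of Braess and Hackbusch [10], and identify functions with their nodal vectors. Put $K_0=1$ and suppose that $\|\mathbb E_{j-1}\|_s^2\le1-1/K_{j-1}$. By (9), the $s$-adjoint of $\mathbb E_j$ is
$$\mathbb E_j^*=(\mathrm{Id}-P+\mathbb E_{j-1}^*P)\,\mathbf G_j^m .$$
For $v\in B_{\ell_j}$, set $u=\mathbf G_j^mv$ and $d=\|v\|_s^2-\|u\|_s^2\ge0$. By orthogonality,
$$\|v\|_s^2-\|\mathbb E_j^*v\|_s^2\ge d+K_{j-1}^{-1}\|Pu\|_s^2 .\tag{19}$$
Lemma 3.1 and $\Lambda_j\lesssim1$ give $|\mathbf M_j\mathbf u|^2\lesssim d/m$. The first estimate of Lemma 3.9 then yields, with $C\lesssim1$,
$$\|v\|_s^2=d+\|u-Pu\|_s^2+\|Pu\|_s^2\le\Big(1+\frac Cm\Big)d+\Big(1+\frac C{\ell_{j-1}}\Big)\|Pu\|_s^2 .$$
Comparing with (19), we obtain $\|\mathbb E_j\|_s^2\le1-1/K_j$, where
$$K_j=\max\Big\{1+\frac Cm,\ \Big(1+\frac C{\ell_{j-1}}\Big)K_{j-1}\Big\}.$$
For the halving hierarchy, $\ell_j>2^{j-1}$ when $j\ge1$, so $\sum_j\ell_j^{-1}\le3$. Hence $K_J\le(1+C)e^{3C}$, which proves (a).

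With the second estimate of Lemma 3.9, the same argument gives $K_j=\max\{1+C_{\mathcal T}/m,\,K_{j-1}\}$. This proves (b). ∎

**Remark 1 (cost).** With dense element matrices, one Richardson step for $\mathbf A_p$ costs $O(p^4)$ operations per element. A whole cycle of Theorem 3.8(a) with $m=1$ costs $O(p^2)$ operations per element, plus one exact solve with one unknown per interior vertex. The condensation is performed once and costs $O(p^6)$ operations per element by dense factorization.

**Remark 2 (non-inherited condensed solvers).** One may also run the W-cycle with $\mathbf M_j$ equal to the Schur complement of $\mathbf A_{\ell_j}$. Its inverse is the nodal block of $\mathbf A_{\ell_j}^{-1}$, and the prolongation is block diagonal, so Theorem 3.5 still holds. Its largest eigenvalue is $\lesssim\gamma_{\ell_j}$, by Theorem 1.1 and Lemma 1.3. The proof of Theorem 3.6(a) and (b) then applies with $\mu=0$ under (M2), and with $\mu=2$ under (M1) alone.
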